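# Optimal Data Collaboration When Agents Keep and Can Fabricate Their Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal revenue of a collaborative learning platform in linear Gaussian environments where nothing the agents submit can be verified. Each agent privately knows two matrices, describing the quality of her data and what she wants to learn. She keeps her data, may submit fabricated data, and may process whatever she receives. We prove that the optimal revenue over all interactive protocols and their ex post equilibria equals the value of a simple program. In this program, the platform only sells the pooled data with Gaussian noise added, and agents can only understate their quality. Exactly truthful *noise-and-fine* mechanisms approach this value, in every dimension and without regularity assumptions on the type distributions. With finitely many types, the program is semidefinite. For correlated mean estimation we obtain explicit solutions. When only quality is private, a prior-free payment rule serves every agent and collects the entire surplus. When correlations are private, agents can earn rents by threatening to degrade their data, and granting or denying access on the basis of reported types can lose an unbounded factor. Finally, we show how to remove free-riding when quality requires effort.

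## 1 Introduction

Platforms that pool data across firms sell an unusual product: it is made from the customers' own contributions. A firm that uploads a dataset still has that dataset. It can leave and train alone, upload something else, or combine the returned model with records that it withheld. The platform, meanwhile, seldom knows how informative a firm's data are, which features they cover, or how closely the firm's task resembles the others'. This paper asks what such a platform should do.

Alaei, Daei Naby, Makhdoumi and Malekian [1] formulated the revenue problem of a platform whose agents privately know their data quality, and showed that personalized thresholds and prices solve it. In their model, quality is a scalar and correlations are public. The platform either delivers the estimator or withholds it, payments depend only on reported qualities, and an agent who is refused has value zero. They leave multidimensional quality open. We remove all of these restrictions for linear Gaussian learning tasks.

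### Overview of the Model and Main Results

Agents hold Gaussian data about a common vector. An agent's type is a pair of matrices $(Q,W)$, where $Q$ is the precision of her data and $W$ defines her quadratic loss. In linear regression, $Q$ is proportional to her Gram matrix and $W$ is the second-moment matrix of her test points. The platform may use any protocol, including ones with several rounds, non-Gaussian messages, cross-checks and data-dependent payments.

Our first main result (Theorem 1) is that no protocol beats the following family of mechanisms:

- Each agent is assigned her preferred item from a menu computed from the others' reports. An item is a copy of the others' pooled data with Gaussian noise added, together with a price.
- She pays a fine if her submission is an outlier, given the quality that the item presumes.

Noise and prices come from a program whose only incentive constraints prevent an agent from imitating types with *less* precise data. Thus the ability to fabricate data or overstate quality costs the platform nothing, and only the ability to degrade data matters.

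We then solve the program for the mean estimation task of [1]. If only quality is private, the optimal mechanism excludes nobody and leaves no rent (Theorem 2). If an agent's correlations with the others are private instead, we obtain the optimal noise level in closed form. If both are private, a concavity condition makes posted prices optimal, and these prices are non-increasing in the strength of her data (Theorem 3).

Our last result concerns effort (Theorem 4). Once agents keep their data, optimal pricing makes efforts neither substitutes nor complements. A platform that can commit in advance implements the efficient efforts.

### Related Work

**Incentives in Collaborative Learning.** Free-riding is studied in [2], and incentives for truthful submissions in [3–6]. Hu, Wainwright and Bates [7] use a statistical test of claimed quality to obtain approximately truthful procurement. These papers do not characterize optimal revenue from agents who both supply and consume data of private quality. Other work assumes that agents can only under-report [8, 9], an assumption that [1] questions because free-riders overstate. Theorem 1 derives this restriction in a model that allows every misreport.

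**Selling Information.** For finite state spaces, optimal mechanisms with signal-contingent payments are given by linear programs [10, 11]; see [12] for menus of experiments. Quadratic-loss buyers are studied in [13, 14]. The closest result is that of Li, Ravi, Singh, Yi and Zhang [14]. They show that Gaussian experiments are optimal and solve a semidefinite program when the seller knows the state and buyers have no data. In our notation, this is the case $Q=0$ with $W$ of rank one. Huang, Zhao and Zhong [15] and Skënderaj [16] let the buyer's type be an information structure, with finitely many states and non-contingent prices. The former identify garbling one's own data as a key deviation. We allow continuous data, jointly private precision and loss matrices, and unrestricted protocols.

**Mechanism Design.** Payments that depend on others' reports underlie surplus extraction [17, 18] and peer prediction [19]. The conditions of [17, 18] fail here, because a poorly informed agent's belief is an average of better informed agents' beliefs. Parreiras [20] showed that this can create rents; we determine the resulting optimum. Our proofs use three known ideas:

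- the extremality of Gaussian distributions for mean squared error [21];
- large penalties on rare events, due to Mirrlees [22];
- price discounts that absorb small incentive errors [23, 24].

The explicit solutions draw on virtual surplus [25, 26], the FedEx problem [27] and Groves payments [28].

Section 2 presents the model, Section 3 the optimal mechanism, and Section 4 the results on effort. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Environment

There are $n$ agents and an unknown vector $\omega\sim\mathcal N(0,I_k)$. For a positive semidefinite matrix $Q$, a *signal of precision $Q$* is a vector $Q\omega+Q^{1/2}z$, where $z$ is fresh standard Gaussian noise. After observing such a signal $h$, the posterior of $\omega$ has mean $(I+Q)^{-1}h$ and covariance $(I+Q)^{-1}$. We write $\succeq$ for the semidefinite order.

Agent $i$ has a private type $t_i=(Q_i,W_i)$, a pair of positive semidefinite matrices. Types are independent of each other and of $\omega$, and $t_i$ has a known distribution on a compact set $T_i$. The agent privately holds a signal $h_i$ of precision $Q_i$. She eventually chooses an estimate $\hat\omega_i$, and she minimizes the expectation of

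$$(\hat\omega_i-\omega)^\top W_i(\hat\omega_i-\omega)+\text{her payment}.$$

Let $\bar v>0$ and $b$ be upper bounds on $\operatorname{tr}W$ and $\|Q\|$ over all types. Let $R_i=\sum_{j\ne i}Q_j$ be the precision of the others' pooled data.

**Protocols.** The platform has no data of its own. It commits to a protocol with finitely many rounds of private messages between itself and each agent, and to payments that depend on the whole transcript. Everyone may randomize. An agent who stays out receives nothing, pays nothing and uses her own data.

Message spaces are standard Borel, all rules are measurable, and equilibrium payments are integrable. Payments are settled after estimates are chosen; Appendix A.2 removes this convention. Our upper bounds hold whether agents see their data before or after joining, and our mechanisms work in both cases.

**The Platform's Problem.** A strategy profile is an *ex post equilibrium* if, at every type profile, each agent's strategy is optimal even given the others' types. Expectations are still taken over the data. The mechanism of [1] has this property in its own model. The platform maximizes expected revenue over all protocols and their ex post equilibria. We also bound what Bayesian Nash equilibria can add.

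**Assumption 1 (Overlap).** *For every $i$, $R_i\succ0$ almost surely.*

In words, no direction is observed by only one agent.

### 2.1 Mean Estimation from Gaussian Signals

In the canonical task of [1], with variances normalized to one, agent $i$ estimates $\theta_i$ under squared loss, where $\theta\sim\mathcal N(0,\Sigma)$. She observes $s_i=\theta_i+z_i/\sqrt{q_i}$, where $q_i>0$ is her quality. Write

$$\theta_i=\lambda_i^\top\omega+\sqrt{1-|\lambda_i|^2}\;\xi_i,$$

with independent standard Gaussians $\xi_i$, so that $\Sigma_{ij}=\lambda_i^\top\lambda_j$ for $i\neq j$. Let $\nu=\lambda/|\lambda|$, taken up to sign. An agent with quality $q$ and loading $\lambda$ then has the type

$$Q=\kappa\,\nu\nu^\top,\qquad W=w\,\nu\nu^\top,\qquad \kappa=\frac{q|\lambda|^2}{1+q(1-|\lambda|^2)},\qquad w=\frac{\kappa(1+\kappa)}{q(1+q)}.\tag{1}$$

We call $\nu$ her *axis*, $\kappa$ her *strength* and $w$ her *stake*. Appendix A.1 verifies (1) and shows that every public $\Sigma$ has a representation satisfying Assumption 1. Making $\lambda_i$ private makes agent $i$'s correlations private.

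Keeping one's data changes the problem substantially. Alone, an agent achieves the value $q/(1+q)$, measured as one minus her mean squared error. Her gain from the pooled data is non-increasing in $q$. The price in [1] is the gain of the threshold type $q^*$ *plus* $q^*/(1+q^*)$. Hence, whenever $q^*>0$, every agent served by that mechanism would prefer to train alone if she could.

## 3 Optimal Data-sharing Mechanism

### 3.1 Preliminary Definitions

The value to type $t=(Q,W)$ of an additional signal of precision $A$ is

$$v(t,A)=\operatorname{tr}\Big(W\big[(I+Q)^{-1}-(I+Q+A)^{-1}\big]\Big)\in[0,\bar v].$$

**Definition 1 (Degradation Program).** For $R\succ0$, let $\mathrm{Val}_i(R)$ be the supremum of $\mathbb E[p(t_i)]$ over measurable schedules $(A(t),p(t))_{t\in T_i}$ such that, for all types $t=(Q,W)$ and $t'=(Q',W')$,

$$0\preceq A(t)\preceq R,\tag{F}$$

$$U(t):=v(t,A(t))-p(t)\ge0,\tag{IR}$$

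$$U(t)\ge v(t,A(t'))-p(t')\quad\text{whenever }Q\succeq Q'.\tag{D}$$

Set $\mathrm{OPT}=\sum_i\mathbb E[\mathrm{Val}_i(R_i)]$.

**Definition 2 (Contracts).** Given $R\succ0$, a *contract* $c=(A,p,\Gamma,L)$ consists of a precision $0\preceq A\preceq R$, a price $p\ge0$, a tolerance matrix $\Gamma\succ0$ and a fine $L\ge0$. The *null contract* has $A=0$ and $p=L=0$. The utility of $c$ to type $t$ is

$$u(t,c)=v(t,A)-p-L\Pr_{x\sim\mathcal N(0,C_t)}\big[x^\top\Gamma^{-1}x>1\big],\qquad C_t=(I+Q)^{-1}+R^{-1}.$$

### 3.2 The Characterization

> **Algorithm 1** Noise-and-fine Mechanism
>
> **Input:** finite menus $\mathcal M_i(R)$, each containing the null contract; reported types $\hat t_i$ and reported data $\hat h_i$.
>
> **For** each agent $i$:
>
> 1. Compute $R=\sum_{j\ne i}\hat Q_j$. If $R$ is singular, send and charge nothing. Otherwise, let $y=R^{-1}\sum_{j\ne i}\hat h_j$.
> 2. Select the first contract $(A,p,\Gamma,L)\in\mathcal M_i(R)$ that maximizes $u(\hat t_i,\cdot)$.
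> 3. Send $A$ and $g=Ay+\zeta$, where $\zeta\sim\mathcal N(0,A-AR^{-1}A)$.
> 4. Let $\hat\mu=(I+\hat Q_i)^{-1}\hat h_i$. Charge $p$, and add $L$ if $(y-\hat\mu)^\top\Gamma^{-1}(y-\hat\mu)>1$.

We call a mechanism *truthful* if, when the others report truthfully, it is optimal for an agent to participate and report her true type and data. This must hold for every type profile and every realization of her own data.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) No ex post equilibrium of any protocol has expected revenue above $\mathrm{OPT}$.*

*(ii) For every $\varepsilon>0$, there are finite menus for which Algorithm 1 is truthful and has expected revenue at least $\mathrm{OPT}-\varepsilon$.*

*(iii) If $T_i$ is finite, the degradation program is equivalent to a semidefinite program with $O(|T_i|^2)$ constraints of dimension at most $2k$.*

*(iv) No Bayesian Nash equilibrium of any protocol has expected revenue above*

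$$\mathrm{OPT}+\bar v\sum_i\mathbb E\min\Big\{1,\ \frac{2(2+b)}{\sqrt{\lambda_{\min}(R_i)}}\Big\}.$$

For identically distributed types, the gap in (iv) is $O(n^{-1/2})$ per agent. The platform solves only one program per agent, at the realized $R_i$. It also collects everyone's true data, so its own pooled estimator has the highest possible accuracy. That is the first objective in the lexicographic criterion of [1].

The theorem has two ingredients. First, a well informed agent can split her data into two independent parts, impersonate a weaker type with one, and keep the other for herself. No protocol can detect this. Among all messages that give the weaker type a fixed error covariance, a Gaussian signal helps the impersonator least. Second, an agent who overstates her precision in any direction produces heavier tails in that direction. A fine on a distant tail event deters her at almost no cost to honest agents.

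The proof of (i) shows that the outcome of *every* ex post equilibrium satisfies (D). In particular, if a type receives all the pooled information, then no type with more precise data pays more than she does. Scaling up $\lambda_i$ strengthens all of agent $i$'s correlations and increases $Q_i$. The premium that [1] finds for strongly correlated agents therefore cannot be charged for full access when the scale of $\lambda_i$ is private.

### 3.3 The Characterization for Mean Estimation

**Private Quality.** Suppose first that $\Sigma$ is public, as in [1]. For agent $i$, compute from the others' reports

$$r=\frac1{\operatorname{Var}(\theta_i\mid s_{-i})}-1,\qquad y=\Big(1+\frac1r\Big)\mathbb E[\theta_i\mid s_{-i}].$$

If $r=0$, there is nothing to sell her. Her own posterior has variance $\tau=1/(1+q_i)$ and mean $\mu=(1-\tau)s_i$. Her gain from the pooled data and its logarithmic derivative are

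$$V(\tau)=\frac{r\tau^2}{1+r\tau},\qquad \ell(\tau)=\frac{V'(\tau)}{V(\tau)}=\frac{2+r\tau}{\tau(1+r\tau)}.$$

Let $\hat\tau$ and $\hat\mu$ be the values of $\tau$ and $\mu$ implied by her report.

**Theorem 2.** *Suppose $\Sigma$ is public. Give each agent her statistic $y$ and charge her*

$$V(\hat\tau)\,e^{-\ell(\hat\tau)(\hat\tau+1/r)}\cosh\Big(\sqrt{2\ell(\hat\tau)}\,(y-\hat\mu)\Big).\tag{2}$$

*This mechanism is truthful, strictly so in the report of every participant with $r>0$. Each agent attains the first-best accuracy and pays her entire gain in expectation. The mechanism is therefore optimal among all protocols and Bayesian Nash equilibria, for all quality distributions at once.*

Full extraction can fail for matrix-valued quality even when $W$ is public; see Appendix A.3.

**Private Correlations.** Now let $\lambda_i$ be private, and fix $R\succ0$. By the Sherman–Morrison formula, a signal of precision $A$ matters to an agent with axis $\nu$ only through a scalar $a$:

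$$a=\frac1{\nu^\top(I+A)^{-1}\nu}-1,\qquad v=w\Big(\frac1{1+\kappa}-\frac1{1+\kappa+a}\Big).\tag{3}$$

Let $\bar a$ be the value of $a$ at $A=R$. Every $a\in[0,\bar a]$ is obtained from a multiple of $R$. Below, $\nu$ ranges over a compact set with an arbitrary distribution, and $0<\underline\kappa<\bar\kappa$.

**Theorem 3.** *(i) Suppose $q$ is public. Suppose that, given $\nu$, the strength $\kappa$ has a positive continuous density $f_\nu$ on $[\underline\kappa,\bar\kappa]$, and that the inverse hazard rate $H_\nu=(1-F_\nu)/f_\nu$ is non-increasing. Then the degradation program is solved by*

$$a^*=\min\Big\{\bar a,\ \frac{(1+\kappa)x^*}{1-x^*}\Big\},\qquad x^*=\Big[\frac{1+\kappa}{2H_\nu(\kappa)}-\frac1{2\kappa}\Big]_0^1,$$

$$p^*(\kappa)=v(\kappa,a^*(\kappa))-\int_{\underline\kappa}^{\kappa}\partial_\kappa v(s,a^*(s))\,ds,\qquad v(\kappa,a)=\frac{\kappa a}{q(1+q)(1+\kappa+a)}.$$

*Here $[\cdot]_0^1$ denotes truncation to $[0,1]$, and $1/0=\infty$. When $k=1$, this schedule is implemented exactly and without fines.*

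*(ii) Suppose both $q$ and $\lambda$ are private, and $(\kappa,w)$ ranges over $[\underline\kappa,\bar\kappa]\times[0,1]$ on each axis. Suppose that $x\mapsto x\Pr[w\ge x\mid\nu,\kappa]$ is concave on $[0,1]$. Then the program loses nothing by offering only full access, at a take-it-or-leave-it price $\pi(\nu,\kappa)$ that is non-increasing in $\kappa$.*

In part (ii), $w=0$ corresponds to the limit $q\to\infty$. Part (i) solves a $k$-dimensional screening problem in closed form.

**Example 1.** Let $k=1$ and $q=10$, with $\kappa$ uniform on $[1,10]$. Agents with $\kappa\le\sqrt{11}-1\approx2.32$ receive nothing. Agents with $\kappa\ge3+\sqrt{37/3}\approx6.51$ receive everything. In between, the precision sold is capped at a finite level, however much data the platform holds.

Without the concavity condition in (ii), noise can raise revenue by an unbounded factor; see Appendix A.3.

## 4 What Happens to Free-riding When Quality Requires Effort?

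We return to a public $\Sigma$. Agent $i$ first chooses an effort $e_i$ from a compact interval, at a continuous cost $c_i(e_i)$. Her quality is then drawn independently from a distribution on a fixed compact subset of $(0,\infty)$. This distribution is weakly continuous in $e_i$ and increasing in the sense of first-order stochastic dominance.

Her stand-alone payoff is $\alpha_i(e_i)=\mathbb E[q_i/(1+q_i)]-c_i(e_i)$, and we denote its largest maximizer by $e_i^0$. Welfare under full sharing is

$$\mathrm{Wel}(e)=\sum_i\big(1-\mathbb E[\operatorname{Var}(\theta_i\mid s,q)]-c_i(e_i)\big).$$

For uniform qualities and small correlations, [1] shows that its mechanism makes efforts complements. The next result applies to every $\Sigma$.

**Theorem 4.** *(i) Suppose the platform observes the efforts and then runs an optimal mechanism. Then agent $i$'s payoff is $\alpha_i(e_i)$, so $e_i^0$ is a best response to all efforts of the others. Under free sharing, every best response is at most $e_i^0$.*

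*(ii) Suppose agents sign binding contracts before choosing efforts, which may be unobserved. Then any maximizer $e^*$ of $\mathrm{Wel}$, followed by truthful reporting, is an equilibrium of a mechanism with revenue $\mathrm{Wel}(e^*)-\sum_i\alpha_i(e_i^0)$. No mechanism with voluntary entry earns more.*

## 5 Conclusion

In linear Gaussian environments, the design of a data-sharing protocol reduces to choosing noise levels and prices subject to one kind of incentive constraint: no agent should gain by degrading her data. The reduction holds for arbitrary matrix-valued types and yields explicit mechanisms for mean estimation.

The results have limits. The optimum in Theorem 1 is in general a supremum. Approaching it with a single task may require large fines, so risk neutrality matters, although bounded fines suffice with many tasks (Appendix A.2). We determine the general Bayesian optimum only up to the gap in Theorem 1(iv). As in most of the peer prediction literature, we do not rule out collusion or uninformative equilibria. Extending the reduction beyond Gaussian data remains open.

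# Supplementary Materials

Appendix A gives additional results and details, Appendix B proves the theorems, and Appendix C proves two auxiliary lemmas.

## A Additional Results and Details

### A.1 Mean Estimation as a Special Case

Let $\psi=1-|\lambda|^2$. Given $\omega$, the agents' signals are independent, and $s\sim\mathcal N(\lambda^\top\omega,\psi+1/q)$. Hence $h=\lambda s/(\psi+1/q)$ is a signal of precision $Q=\lambda\lambda^\top/(\psi+1/q)$. Moreover,

$$\theta=\frac{q\psi}{1+q\psi}\,s+\frac{\lambda^\top\omega}{1+q\psi}+\text{residual},$$

where the residual is independent of $\omega$ and of all signals. Up to a term that no mechanism affects, estimating $\theta$ is therefore the same as estimating $\omega$ with $W=\lambda\lambda^\top/(1+q\psi)^2$. Since $1+\kappa=(1+q)/(1+q\psi)$, this gives (1). If $\lambda=0$, then $Q=W=0$.

For a public $\Sigma$, write $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Psi\succeq0$ is diagonal and $\Lambda$ has the fewest possible columns. Suppose the rows $\lambda_j$ with $j\ne i$ do not span $\mathbb R^k$. Take a unit vector $x$ orthogonal to all of them. Then $\Lambda xx^\top\Lambda^\top$ is diagonal and can be moved into $\Psi$, which lowers $k$. This contradiction proves Assumption 1.

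### A.2 Variants of the Mechanism

Each of the following modifications can be applied to Algorithm 1.

**Strict Incentives.** For a small $\eta>0$, add the logarithmic score

$$\eta\big[\log\det C_{\hat t}+(y-\hat\mu)^\top C_{\hat t}^{-1}(y-\hat\mu)-\log\det(I+R^{-1})-k\big]$$

to the payment. Its expectation is minimized exactly when $(\hat Q,\hat h)=(Q,h)$, and the minimum lies in $[-\eta k\log(1+b),0]$. Reporting the true precision and data becomes strictly optimal at an arbitrarily small cost.

**Paying Before Estimating.** A fine reveals information about $y$ if the agent sees it before choosing her estimate. To avoid this, toss a coin after the reports. With probability $1-\eta$, execute the contract without its fine. With probability $\eta$, reveal $y$, waive the price, and apply the fine multiplied by $(1-\eta)/\eta$. The payoff from each report becomes $1-\eta$ times its old value plus $\eta v(t,R)$. Truthfulness is preserved, and revenue is multiplied by $1-\eta$.

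**Bounded Fines with Many Tasks.** Suppose there are $d$ independent copies of the task, with the same types and averaged losses. Lemma B.1 below holds with $D$ averaged over the copies, so the upper bound is unchanged.

In Lemma B.2, take $\gamma<1/4$. Charge the fixed fine $\bar v+1$ unless the residuals $x_m=y_m-\hat\mu_m$ satisfy $\frac1d\sum_m x_mx_m^\top\preceq(1+\sigma)^2C_{t_j}$. This acceptance region is symmetric and convex, so truthfulness is preserved. The law of large numbers gives the two bounds of Step 2 of that proof for large $d$. Thus, for each $R$, bounded fines approach $\mathrm{Val}_i(R)$ as $d\to\infty$.

### A.3 Two Examples

**Example A.1 (Noise Can Be Worth an Unbounded Factor).** Let $k=1$ and $R\ge3^N$. Take types $m=1,\dots,N$ with $1+\kappa_m=3^m$ and $\Pr[\text{type}\ge m]=2^{1-m}$. Choose $w_m$ so that full access is worth $v_m=c2^m$, with $c>0$ small enough that every $w_m\le1$.

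Sell type $m$ the precision $3^m$ at the price $p_m=w_m/(4\cdot3^m)\ge v_m/4$. Her rent is $p_m$, and every lower item is worth at most $p_m$ to her. The schedule is feasible and earns at least $cN/4$.

Suppose instead that the platform grants full access with a probability $x_m$ determined by the reported type, and otherwise reveals nothing. Even with data-dependent payments, imitation by degraded data forces the rents to satisfy $U_{m+1}\ge U_m+x_m(v_{m+1}-v_m)$. Substituting these bounds into the revenue cancels the coefficient of every $x_m$ with $m<N$. Revenue is then at most $v_N\Pr[\text{type}=N]=2c$.

**Example A.2 (Matrix Quality Prevents Full Extraction).** Let $W=I_2$, $P=I+Q=\operatorname{diag}(1,11)$ and $R=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. The matrix $(P+R)^2-P^2$ has determinant $-9$. Hence the gradient of $v(t,R)$ in $Q$, which is $(P+R)^{-2}-P^{-2}$, has a positive eigenvalue. Some slightly better informed type therefore values full access more than $t$ does. If both types have positive probability, (D) rules out serving both fully at zero rent.

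## B Proofs of Main Results

Theorem 1 rests on two lemmas. The first replaces an arbitrary protocol by a Gaussian schedule.

**Lemma B.1.** *Fix an agent $i$, and let $p(t)$ be the expected equilibrium payment of her type $t$.*

*(a) In an ex post equilibrium, conditional on any $t_{-i}$, there is a measurable $A(\cdot)$ such that $(A,p)$ satisfies (F), (IR) and (D) with $R=R_i$.*

*(b) In a Bayesian Nash equilibrium, without conditioning on $t_{-i}$, the same holds with (F) weakened to $A(t)\succeq0$.*

**PROOF OF LEMMA B.1:** We begin with (a), taking all expectations conditional on $t_{-i}$. Let $m_t$ be the conditional expectation of $\omega$ given everything that type $t=(Q,W)$ has seen when she chooses her estimate. Define

$$D(t)=\mathbb E\big[(m_t-\omega)(m_t-\omega)^\top\big].$$

This is measurable in $t$, because the strategies are measurable kernels. Her information includes her own signal. It is also a function of all agents' signals and of independent randomization. Therefore

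$$(I+Q+R)^{-1}\preceq D(t)\preceq(I+Q)^{-1}.$$

It follows that $A(t):=D(t)^{-1}-I-Q$ satisfies (F). Her equilibrium loss is $\operatorname{tr}(WD(t))$, so her gain over staying out is $U(t)=v(t,A(t))-p(t)$. This proves (IR).

For (D), let $t'=(Q',W')$ with $\Delta:=Q-Q'\succeq0$. By Lemma C.1, type $t$ can split her signal into a signal $h'$ of precision $Q'$ and a signal $g=\Delta\omega+\Delta^{1/2}z$ with independent noise. Let her play the strategy of $t'$ using $h'$.

The joint law of $\omega$, $h'$ and the transcript is then the same as for a true type $t'$. She pays $p(t')$ in expectation and can compute $m_{t'}$. The noise $z$ is independent of $(\omega,m_{t'})$. Write $D=D(t')$, and let her estimate

$$\hat\omega=(D^{-1}+\Delta)^{-1}(D^{-1}m_{t'}+g).$$

Her error is

$$\hat\omega-\omega=(D^{-1}+\Delta)^{-1}\big(D^{-1}(m_{t'}-\omega)+\Delta^{1/2}z\big).$$

The two summands are uncorrelated and have second moments $D^{-1}$ and $\Delta$. So, whatever the distribution of $m_{t'}-\omega$, the error has second moment

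$$(D^{-1}+\Delta)^{-1}=(I+Q+A(t'))^{-1}.$$

The deviation thus gains $v(t,A(t'))-p(t')$ over staying out, which proves (D).

For (b), repeat the argument without conditioning on $t_{-i}$. By independence, $t$ and $t'$ face the same distribution of opponents. We still have $0\prec D(t)\preceq(I+Q)^{-1}$, so $A(t)\succeq0$. □

Call a finite menu *rational* if its prices, fines and tolerance matrices are rational, and each precision has the form $R^{1/2}SR^{1/2}$ for a rational matrix $0\preceq S\preceq I$. These parameters range over a countable set that does not depend on $R$. Let $\mathrm{Menu}_i(R)$ be the supremum, over rational menus containing the null contract, of the expected payment when each type selects a contract as in Algorithm 1.

**Lemma B.2.** *Let $R\succ0$. Suppose a measurable schedule $(A,p)$ satisfies (F), and satisfies (IR) and (D) up to an additive error $\delta\ge0$. Then, for every $\eta\in(0,1)$,*

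$$\mathrm{Menu}_i(R)\ge(1-\eta)\,\mathbb E[p^+]-\delta/\eta.$$

**PROOF OF LEMMA B.2:** Fix $\gamma>0$, and note that $p\le\bar v+\delta$. By Lusin's theorem, there is a compact set $K\subseteq\{p\ge0\}$ on which $(A,p)$ is continuous and for which $\mathbb E[p\mathbf 1_K]\ge\mathbb E[p^+]-\gamma$.

*Step 1: Discretization.* The relation $C_t\preceq C_{t'}$ is equivalent to $Q\succeq Q'$. We claim that there is $\sigma>0$ such that, for all $t,t'\in K$,

$$C_t\preceq(1+\sigma)^3C_{t'}\quad\Longrightarrow\quad v(t,A(t'))-p(t')\le U(t)+\delta+\gamma.\tag{B.1}$$

Otherwise, take violating pairs with $\sigma\to0$ and pass to a convergent subsequence. The limit pair has $Q\succeq Q'$ and violates (D) by at least $\delta+\gamma$, a contradiction.

By compactness and continuity, we can choose $t_1,\dots,t_N\in K$ with the following property. Writing $A_j=A(t_j)$ and $p_j=p(t_j)$, every $t\in K$ has an index $j$ with

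$$C_t\preceq(1+\sigma)C_{t_j},\qquad p_j\ge p(t)-\gamma,\qquad v(t,A_j)-p_j\ge U(t)-\gamma.\tag{B.2}$$

*Step 2: Fines.* For $\rho>0$, define the contracts

$$c_j=\big(A_j,\ (1-\eta)p_j,\ \rho(1+\sigma)^2C_{t_j},\ e^{\rho/2}\big).$$

If $C_t\preceq(1+\sigma)C_{t_j}$, the expected fine of type $t$ under $c_j$ is at most

$$e^{\rho/2}\Pr\big[\chi_k^2>(1+\sigma)\rho\big],$$

which tends to zero as $\rho\to\infty$. If $C_t\not\preceq(1+\sigma)^3C_{t_j}$, then $C_{t_j}^{-1/2}C_tC_{t_j}^{-1/2}$ has an eigenvalue above $(1+\sigma)^3$. The expected fine is then at least

$$e^{\rho/2}\Pr\big[\chi_1^2>\rho/(1+\sigma)\big],$$

which tends to infinity. Fix $\rho$ so that the first bound is at most $\gamma$ and the second exceeds $\bar v+2\gamma$.

Add the null contract $c_0$, with $p_0=0$. The function $u$ is continuous and $T_i$ is compact. We can therefore round the menu to a rational one while moving every price and every $u(t,c_j)$ by at most $\gamma$.

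*Step 3: Revenue.* Let $t\in K$ select contract $l$ from the rounded menu. Then $c_l$ is within $2\gamma$ of her best choice in the unrounded menu. In particular, $u(t,c_l)\ge-2\gamma$.

If $l\ne0$, her expected fine under $c_l$ is at most $\bar v+2\gamma$. Step 2 gives $C_t\preceq(1+\sigma)^3C_{t_l}$, and (B.1) yields

$$u(t,c_l)\le U(t)+\delta+\gamma+\eta p_l.$$

This also holds for $l=0$, since $U(t)\ge-\delta$. For the index $j$ in (B.2),

$$u(t,c_j)\ge U(t)-2\gamma+\eta p_j.$$

Combining these with $u(t,c_l)\ge u(t,c_j)-2\gamma$ gives $p_l\ge p(t)-\gamma-(\delta+5\gamma)/\eta$.

Type $t$ pays at least $(1-\eta)p_l-\gamma$, and types outside $K$ pay at least zero. The expected payment is therefore at least

$$(1-\eta)\mathbb E[p^+]-3\gamma-(\delta+5\gamma)/\eta.$$

Letting $\gamma\to0$ completes the proof. □

**PROOF OF THEOREM 1:**

(i) By Lemma B.1(a), the expected payment of agent $i$ given $t_{-i}$ is at most $\mathrm{Val}_i(R_i)$. Take expectations and sum over $i$. The measurability of $\mathrm{Val}_i(R_i)$ is shown in the next part.

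(ii) We first show that Algorithm 1 is truthful for any menus. Suppose the other agents are truthful. Then $R=R_i$ does not depend on agent $i$'s report, and the case of singular $R$ is trivial.

Otherwise, $y$ equals $\omega$ plus independent $\mathcal N(0,R^{-1})$ noise. Since $0\preceq A\preceq R$ implies $AR^{-1}A\preceq A$, the noise $\zeta$ is well defined, and $g$ is a signal of precision $A$. Condition on the types, on $h_i$ and on agent $i$'s report. Her smallest expected loss is $\operatorname{tr}(W(I+Q+A)^{-1})$. Also, $y\sim\mathcal N(\mu,C_t)$ with $\mu=(I+Q)^{-1}h_i$.

Anderson's inequality [29] states that a centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of that set. So the expected fine is minimized at $\hat\mu=\mu$. Any report that leads to a contract $c$ therefore gains at most $u(t,c)$. The truthful report gains $\max_cu(t,c)$, which is non-negative because the menu contains the null contract. This proves truthfulness.

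Applying Lemma B.1(a) to Algorithm 1 gives $\mathrm{Menu}_i(R_i)\le\mathrm{Val}_i(R_i)$. Lemma B.2, with $\delta=0$ and $\eta\to0$, gives the reverse inequality. Hence

$$\mathrm{Menu}_i(R_i)=\mathrm{Val}_i(R_i)\qquad\text{whenever }R_i\succ0.\tag{B.3}$$

The left side is a countable supremum of measurable functions of $R_i$. Enumerate the rational menus, and let $\mathcal M_i(R)$ be the first one whose revenue is within $\varepsilon/n$ of $\mathrm{Menu}_i(R)$. This choice is measurable and earns at least $\mathrm{OPT}-\varepsilon$.

(iii) Use the variables $D_t=(I+Q+A(t))^{-1}$ and $p_t$. Constraints (F) and (IR) become

$$(I+Q+R)^{-1}\preceq D_t\preceq(I+Q)^{-1},\qquad \operatorname{tr}(WD_t)+p_t\le\operatorname{tr}\big(W(I+Q)^{-1}\big).$$

With $\Delta=Q-Q'\succeq0$, constraint (D) becomes

$$\operatorname{tr}(WD_t)+p_t\le\operatorname{tr}\big(W(D_{t'}^{-1}+\Delta)^{-1}\big)+p_{t'}.$$

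Since $W\succeq0$, we may replace the inverse by a symmetric variable $Z\preceq(D_{t'}^{-1}+\Delta)^{-1}$. By the Woodbury identity and the Schur complement criterion, this last condition is the linear matrix inequality

$$\begin{pmatrix}D_{t'}-Z&D_{t'}\Delta^{1/2}\\ \Delta^{1/2}D_{t'}&I+\Delta^{1/2}D_{t'}\Delta^{1/2}\end{pmatrix}\succeq0.$$

(iv) Take $(A,p)$ from Lemma B.1(b), so that $p\le\bar v$. Fix a realization $R\succ0$ of $R_i$, and replace each $A(t)$ by the matrix $A(t)_R$ of Lemma C.2. The new schedule satisfies (F). It satisfies (IR) and (D) up to $\delta=\bar v(2+b)^2/\lambda_{\min}(R)$. Lemma B.2 and (B.3) give

$$\mathbb E[p]\le\mathrm{Val}_i(R)+\eta\bar v+\delta/\eta.$$

If $\delta<\bar v$, choose $\eta=\sqrt{\delta/\bar v}$. In all cases, we also have $\mathbb E[p]\le\bar v$ and $\mathrm{Val}_i(R)\ge0$. Therefore

$$\mathbb E[p]\le\mathrm{Val}_i(R)+\min\{\bar v,\,2\sqrt{\bar v\delta}\}.$$

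Average over $R$ and sum over $i$. □

**PROOF OF THEOREM 2:**

Suppose the others are truthful and $r>0$. We have $\operatorname{Cov}(y,\theta_i)=1$ and $\operatorname{Var}(y)=1+1/r$. Thus $y$ equals $\theta_i$ plus Gaussian noise of variance $1/r$ that is independent of $(\theta_i,s_i)$. The posterior of $\theta_i$ depends on $s_{-i}$ only through $y$.

Whatever she reports, agent $i$ therefore attains the first-best error $\tau/(1+r\tau)$ and gains $V(\tau)$. Given her data, $y\sim\mathcal N(\mu,\tau+1/r)$. The expectation of (2) is

$$V(\hat\tau)\,e^{\ell(\hat\tau)(\tau-\hat\tau)}\cosh\Big(\sqrt{2\ell(\hat\tau)}\,(\mu-\hat\mu)\Big).$$

The function $\log V$ is strictly concave, because

$$(\log V)''(\tau)=-\frac2{\tau^2}+\frac{r^2}{(1+r\tau)^2}<0.$$

Hence $V(\hat\tau)e^{\ell(\hat\tau)(\tau-\hat\tau)}\ge V(\tau)$, with equality only at $\hat\tau=\tau$. The hyperbolic cosine is at least one, with equality only at $\hat\mu=\mu$. So the truthful report uniquely minimizes her expected payment, and the minimum is $V(\tau)$.

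Finally, no protocol improves her expected loss by more than $\mathbb E[V(\tau)]$. Since she can stay out, no equilibrium collects more from her. □

**PROOF OF THEOREM 3:**

For positive strengths, $\kappa\nu\nu^\top\succeq\kappa'\nu'\nu'^\top$ holds exactly when the axes coincide and $\kappa\ge\kappa'$. The program thus separates across axes. We fix $\nu$ and use (3).

(i) Take any feasible schedule. For $\kappa'>\kappa$, constraint (D) gives

$$U(\kappa')-U(\kappa)\ge v(\kappa',a(\kappa))-v(\kappa,a(\kappa))\ge0.$$

So $U$ is non-decreasing, and $U'(\kappa)\ge\partial_\kappa v(\kappa,a(\kappa))$ almost everywhere. Together with (IR), this yields $U(\kappa)\ge\int_{\underline\kappa}^\kappa\partial_\kappa v(s,a(s))\,ds$. By Fubini's theorem,

$$\mathbb E[p]\le\mathbb E\big[v-H_\nu\,\partial_\kappa v\big].\tag{B.4}$$

Substitute $x=a/(1+\kappa+a)$. Then

$$q(1+q)\big(v-H_\nu\,\partial_\kappa v\big)=\kappa x-H_\nu\,\frac{x+\kappa x^2}{1+\kappa}.$$

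This concave function is maximized over $[0,1]$ at $x^*$. Under the constraint $a\le\bar a$, it is maximized at $a^*$.

Since $H_\nu$ is non-increasing, $x^*$ and $a^*$ are non-decreasing in $\kappa$. Also, $\partial_\kappa v$ is proportional to $a(1+a)/(1+\kappa+a)^2$, which is non-negative and non-decreasing in $a$. Under the prices $p^*$, type $\kappa$ has a non-negative rent, and taking the item of any type $\kappa'$ lowers her utility by

$$\int_{\kappa'}^{\kappa}\big[\partial_\kappa v(s,a^*(s))-\partial_\kappa v(s,a^*(\kappa'))\big]\,ds\ge0.$$

The schedule is thus feasible and attains the maximum of the right side of (B.4).

If $k=1$, there is only one axis, so the last display covers every misreport of the type. Without fines, an agent's submitted data affect neither her signal nor her payment. The schedule is then truthful as it stands.

(ii) Take any feasible schedule, and let

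$$G(\kappa)=\frac1{1+\kappa}-\frac1{1+\kappa+\bar a},\qquad \pi_0(\kappa)=G(\kappa)-U(\kappa,1).$$

We show that the prices $\pi=\pi_0^+$ are non-increasing and earn at least as much.

Let $(a,p)$ be the item of type $(\kappa,1)$. For $\kappa'>\kappa$, constraint (D) gives

$$\pi_0(\kappa')\le p+\frac1{1+\kappa'+a}-\frac1{1+\kappa'+\bar a}\le p+\frac1{1+\kappa+a}-\frac1{1+\kappa+\bar a}=\pi_0(\kappa).$$

So $\pi$ is non-increasing. Selling full access at the price $\pi(\kappa)$ to the types with $wG(\kappa)\ge\pi(\kappa)$ therefore satisfies (IR) and (D).

Now fix $\kappa$. Types with this strength can all imitate one another. The item of type $w'$ is worth $wG\chi(w')$ to type $w$, for some $\chi(w')\in[0,1]$. By the standard single-parameter argument [26], $\chi$ is non-decreasing and $U(w)=U(0)+G\int_0^w\chi$.

Choose a random variable $X\in[0,1]$ such that $\Pr[X<w]\le\chi(w)\le\Pr[X\le w]$ for every $w$. Then

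$$U(w)=U(0)+G\,\mathbb E(w-X)^+,\qquad p(w)\le G\,\mathbb E\big[X\mathbf 1\{X\le w\}\big]-U(0).$$

In particular, $\pi_0=G\,\mathbb EX-U(0)$. Average the bound on $p(w)$ over $w$, and apply Jensen's inequality to the concave function $x\Pr[w\ge x]$. Since $U(0)\ge0$, we obtain

$$\mathbb E[p]\le G\,\mathbb EX\cdot\Pr[w\ge\mathbb EX]-U(0)\le\pi_0\Pr[w\ge\mathbb EX]\le\pi\Pr[wG\ge\pi].$$

The right side is the revenue from posting $\pi$. Averaging over $(\nu,\kappa)$ finishes the proof. □

**PROOF OF THEOREM 4:**

(i) By Theorem 2, an optimal mechanism collects the entire surplus after every effort profile. Agent $i$ is therefore left with $\alpha_i(e_i)$.

Under free sharing, her payoff is $\alpha_i(e_i)+\mathbb E[V(\tau_i)]$. The second term is non-increasing in $e_i$, because $V(\tau_i)$ is non-increasing in $q_i$. Hence every $e_i>e_i^0$ is strictly worse than $e_i^0$.

(ii) Fix the qualities, and write $M(\tau)=\tau/(1+r\tau)$, so that $M(\tau_i)=\operatorname{Var}(\theta_i\mid s)$. Let $\beta_{ij}$ be the coefficient of $\theta_i$ in $\mathbb E[\theta_j\mid s_{-i},\theta_i]$. It depends only on $q_{-i}$. Given $\theta_i$, the signal $s_i$ is independent of $(\theta_j,s_{-i})$. Therefore

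$$\operatorname{Var}(\theta_j\mid s)=\operatorname{Var}(\theta_j\mid s_{-i},\theta_i)+\beta_{ij}^2M(\tau_i).\tag{B.5}$$

Let $B_i=\sum_{j\ne i}\beta_{ij}^2$. Give agent $i$ her statistic $y$, and charge an entry fee plus

$$B_i\Big[M(\hat\tau)+M'(\hat\tau)\big((y-\hat\mu)^2-1/r-\hat\tau\big)\Big].$$

If $r=0$, then $B_i=0$ and this term is omitted. Given her data, its expectation is

$$B_i\Big[M(\hat\tau)+M'(\hat\tau)\big(\tau_i-\hat\tau+(\mu-\hat\mu)^2\big)\Big].$$

Since $M$ is increasing and concave, this is at least $B_iM(\tau_i)$, with equality for a truthful report. Truthful reporting is thus optimal after any effort.

By (B.5), her error plus this payment equals $\sum_j\operatorname{Var}(\theta_j\mid s)$ minus a function of $q_{-i}$. Her expected payoff is then $\mathrm{Wel}(e)$ plus a function of $e_{-i}$, so $e^*$ is an equilibrium.

Set each entry fee, which may be negative, so that agent $i$'s equilibrium payoff is $\alpha_i(e_i^0)$. All agents are willing to enter, and revenue is $\mathrm{Wel}(e^*)-\sum_i\alpha_i(e_i^0)$. In any mechanism, total surplus is at most $\mathrm{Wel}(e^*)$, and each agent can secure $\alpha_i(e_i^0)$. No mechanism earns more. □

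## C Auxiliary Technical Lemmas

**Lemma C.1.** *Let $Q\succeq Q'\succeq0$. Using private randomization, the holder of a signal of precision $Q$ can produce two signals with independent noises and precisions $Q'$ and $Q-Q'$.*

**PROOF OF LEMMA C.1:** Let $(h',g)$ be such a pair. Then $h'+g$ is a signal of precision $Q$. The likelihood ratio of the pair at $\omega$, relative to $\omega=0$, is

$$\exp\big(\omega^\top(h'+g)-\omega^\top Q\omega/2\big).$$

So the sum is sufficient, and the conditional law of $(h',g)$ given the sum does not depend on $\omega$. The holder samples from this conditional law. □

**Lemma C.2.** *For $A\succeq0$ and $R\succ0$, let*

$$A_R=A^{1/2}\big(I+A^{1/2}R^{-1}A^{1/2}\big)^{-1}A^{1/2}.$$

*Then $0\preceq A_R\preceq R$, and every type $t$ satisfies*

$$0\le v(t,A)-v(t,A_R)\le\frac{\bar v(2+b)^2}{\lambda_{\min}(R)}.$$

**PROOF OF LEMMA C.2:** Clearly $0\preceq A_R\preceq A$, which gives the lower bound. With $X=R^{-1/2}A^{1/2}$, we have

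$$R^{-1/2}A_RR^{-1/2}=X(I+X^\top X)^{-1}X^\top\preceq I,$$

so $A_R\preceq R$.

Let $\xi\sim\mathcal N(0,R^{-1})$ and $z\sim\mathcal N(0,I)$ be fresh independent noises. The observation $o=A^{1/2}(\omega+\xi)+z$ is equivalent to a signal of precision $A_R$. With $P=I+Q$, consider the estimate $(P+A)^{-1}(h+A^{1/2}o)$.

Its error is the sum of two independent centered terms. The first has covariance $(P+A)^{-1}$, and the second is $(P+A)^{-1}A\xi$. Moreover,

$$\|(P+A)^{-1}A\|=\|I-(P+A)^{-1}P\|\le2+b.$$

The loss of this estimate therefore exceeds $\operatorname{tr}(W(P+A)^{-1})$ by at most $\bar v(2+b)^2/\lambda_{\min}(R)$. The optimal estimate does at least as well. □
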